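# Analysis of l¹ Recovery with Normalized Random Mixing Matrices: The Critical Tail Index 3/2

Claude

*Autonomous unpublished manuscript*

**Li, Cichocki, and Amari (2004) conjectured that $l^1$ minimization recovers a number of active sources proportional to the number of sensors when the mixing matrix is random and its columns are normalized. In this letter, we decide the conjecture for every symmetric entry distribution whose tail index differs from 3/2. Above 3/2 it is true, for all sparse source vectors at once, although the variance may be infinite. Below 3/2 it is false. For power tails with exponent $1\le\alpha\le3/2$, we find the exact boundary: proportional sparsity is recoverable when the ratio of sensors to sources exceeds $|\cos\pi\alpha|/(2\alpha-1)$, and is not recoverable when the ratio is smaller. The main step is a Kashin-type theorem, with the sharp exponent, for the null space of a heavy-tailed matrix. As consequences, overestimating the number of sources can destroy recovery, and normalizing columns by their medians can restore it.**

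## 1 Introduction

In underdetermined blind source separation (BSS), one commonly estimates the mixing matrix first and then finds the sources by $l^1$ minimization. A blind method determines only the directions of the columns, so they are scaled to unit length. Li, Cichocki, and Amari (2004) studied the second stage for a matrix whose entries are drawn from an unspecified distribution before normalization. They conjectured that for every ratio $\gamma$ of sensors to sources, recovery succeeds with probability tending to one whenever the number of active sources is a small enough fraction of the number of sensors.

For gaussian entries, this was proved by Donoho (2006); see also Candès and Tao (2005). Later work identified the threshold and established its universality under moment assumptions (Donoho & Tanner, 2009; Bayati, Lelarge, & Montanari, 2015; Oymak & Tropp, 2018). Lecué and Mendelson (2017) obtained uniform recovery from logarithmically many moments. Mendelson (2018) showed that normalization does not replace such assumptions. His examples have finite variance, depend on the dimension, and have very few rows compared with columns. We know of no earlier result that decides the conjecture for a power tail with infinite variance and exponent below 2.

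We address three questions:

1. For which distributions is the conjecture true?
2. When it is false, how many sensors make it true again?
3. What does the answer imply for overestimated mixing matrices and for the choice of normalization?

The model is $x=As$ with $A\in R^{n\times m}$, and $s$ is estimated by solving
$$\min\|s'\|_1\quad\text{subject to}\quad As'=x. \tag{1.1}$$

Assumption 1: $A$ is obtained by scaling to unit 2-norm the nonzero columns of a matrix $W$. The entries of $W$ are independent copies of a fixed symmetric random variable $\xi\not\equiv0$.

Assumption 2: $n\to\infty$ and $n/m\to\gamma\in(0,1)$.

We abbreviate "with probability tending to one" as w.h.p. Positive constants $c,C$ do not depend on $n$. We write $\|h\|_{L^p}=m^{-1/p}\|h\|_p$, and $h_{(r)}$ is the $r$th largest of the $|h_j|$. Throughout, $1<p\le2$ and $q=p/(p-1)$.

Section 2 states the results and the lemmas behind them. Section 3 applies them to BSS, section 4 gives examples, and section 5 lists what remains open. The longer proofs are in the appendixes.

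## 2 Recoverability of Sparse Sources

**2.1 Arbitrary Symmetric Distributions.** By symmetry, the probability that a fixed $s$ is the unique solution of equation 1.1 depends only on its number $l$ of nonzero entries. Denote it by $P(l,n,m)$.

**Definition 1.** *The ratio $\gamma$ is recoverable if, for some $\theta>0$, w.h.p. every $s$ with at most $\theta n$ nonzero entries is the unique solution of equation 1.1. It is unrecoverable if $\liminf P(\lfloor\theta n\rfloor,n,m)=0$ for every $\theta\in(0,1]$.*

The conjecture holds at a recoverable ratio, where the $l^1$ and $l^0$ solutions also coincide for these $s$. It fails at an unrecoverable ratio.

**Definition 2.** *Put $\psi(t)=E\min(\xi^2/t^2,1)$. The tail index $\alpha\in[0,2]$ is the supremum of the $a\ge0$ for which there is a $C$ with*
$$\psi(ut)\le Cu^{-a}\psi(t)\qquad(u,t\ge1). \tag{2.1}$$

This is a Matuszewska index (Bingham, Goldie, & Teugels, 1987). It equals 2 when the variance is finite. We say that $\xi$ has a *power tail* if $P(|\xi|>t)=t^{-\alpha}\ell(t)$, with $\ell$ slowly varying and $0<\alpha<2$. Then $\psi(t)\sim\frac2{2-\alpha}P(|\xi|>t)$, and the tail index is this $\alpha$.

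**Theorem 1.**

1. *If $\alpha>3/2$, every $\gamma\in(0,1)$ is recoverable.*
2. *If $\alpha<3/2$, every sufficiently small $\gamma$ is unrecoverable.*
3. *If $\alpha<1$, every $\gamma\in(0,1)$ is unrecoverable.*

**2.2 The Exact Boundary for Power Tails.**

**Theorem 2.** *Let $\xi$ have a power tail with $1\le\alpha\le3/2$, and put*
$$\gamma_c(\alpha)=\frac{|\cos\pi\alpha|}{2\alpha-1}.$$

1. *Every $\gamma>\gamma_c(\alpha)$ is recoverable.*
2. *If $\gamma<\gamma_c(\alpha)$, then $P(\lfloor\theta n\rfloor,n,m)\to0$ for every $\theta\in(0,1]$.*

This boundary comes from the geometry of the null space. For gaussian matrices, the $L^2$ and $L^1$ norms are equivalent on $\ker W$, a phenomenon that goes back to Kashin (1977). For power tails, the equivalence stops at an exponent that depends on $\gamma$. Put
$$S(x)=\frac{\sin\pi x}{\pi x},\qquad g_\alpha(p)=\frac{S(\alpha/p)}{S(\alpha/q)}.$$
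As $p$ runs from $\alpha\ge1$ to 2, the function $g_\alpha$ increases continuously from 0 to 1.

**Theorem 3.** *Let $\xi$ have a power tail, let $1<\alpha<p<2$, and let $K_p$ be the maximum of $\|h\|_{L^p}/\|h\|_{L^1}$ over $\ker W\setminus\{0\}$.*

1. *If $\gamma>g_\alpha(p)$, there is a constant $C$ such that $K_p\le C$ w.h.p.*
2. *If $\gamma<g_\alpha(p)$, then $K_p\to\infty$ in probability.*

The proof of the first statement is in appendix C. The negative statements of all three theorems are proved in appendix E.

**2.3 Sufficient Conditions for Recovery.** The next two lemmas do not require a power tail.

**Lemma 1.** *If $1<p<\alpha$, then $K_p\le C$ w.h.p., for every $\gamma$.*

The proof is in appendix A.

**Lemma 2.** *If $q<2\alpha$ and $K_p\le C$ w.h.p., then $\gamma$ is recoverable.*

The proof is in appendix B. The number $2\alpha$ appears because each row equation eliminates the largest entry of that row, and the second largest entry has twice the tail exponent.

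**Proof of the first statements of theorems 1 and 2.** If $\alpha>3/2$, take $3/2<p<\alpha$. Then $q<3<2\alpha$, and lemmas 1 and 2 apply.

For theorem 2, let $p_\alpha=2\alpha/(2\alpha-1)$ be the exponent conjugate to $2\alpha$. Then
$$g_\alpha(p_\alpha)=\frac{S(\alpha-1/2)}{S(1/2)}=\gamma_c(\alpha). \tag{2.2}$$
If $\gamma_c(\alpha)<\gamma<1$, then $\alpha>1$, and some $p\in(p_\alpha,2)$ has $g_\alpha(p)<\gamma$. Theorem 3 and lemma 2 apply. ∎

**2.4 Two Recursions on a Tree.** The large entries of a heavy-tailed matrix locally form a Poisson weighted tree (Aldous & Steele, 2004; Bordenave, Caputo, & Chafaï, 2011). Given a measure $\nu$ on $(0,\infty)$, let $\mathcal T(\nu,\gamma)$ be the tree whose root is a column and whose generations alternate between columns and rows. The weights $y_i$ of the edges from a column to its children form a Poisson process of intensity $\nu$. The weights $y_j$ below a row have intensity $\nu/\gamma$. All these processes are independent.

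For $D\ge1$, define variables $\rho$ at rows and $\chi$ at columns by
$$\rho_0=D,\qquad\chi_k=\sum_iy_i^p\rho_{k,i},\qquad\rho_{k+1}=1+\Big(\sum_jy_j^q\chi_{k,j}^{1-q}\Big)^{1-p}, \tag{2.3}$$
$$\chi'_0=1,\qquad\rho'_k=\sum_jy_j^q\chi'_{k,j},\qquad\chi'_{k+1}=\Big(\sum_iy_i^p(\rho'_{k,i})^{1-p}\Big)^{1-q}. \tag{2.4}$$
The sums run over children. Both recursions compute minimal costs, through the identity
$$\inf\Big\{\sum_jw_j|x_j|^p:\sum_jy_jx_j=1\Big\}=\Big(\sum_jy_j^qw_j^{1-q}\Big)^{1-p} \tag{2.5}$$
and its version with $p$ and $q$ exchanged.

**Lemma 3.** *Let $\nu(t,\infty)=c_0t^{-\alpha}$, let $1\le\alpha<p<2$, and put $\kappa=\gamma/g_\alpha(p)$. Then*
$$E\rho_{k+1}^{\alpha/p}\le1+\kappa E\rho_k^{\alpha/p},\qquad E(\chi'_k)^{\alpha/q}=\kappa^{-k}.$$

**Proof.** Let $u>\alpha$ and $\Sigma=\sum y_i^uw_i$, where the $y_i$ have intensity $\nu$ and the $w_i$ are independent copies of a positive variable $w$. Campbell's formula gives
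$$Ee^{-t\Sigma}=\exp\big(-c_0\Gamma(1-\alpha/u)\,Ew^{\alpha/u}\,t^{\alpha/u}\big). \tag{2.6}$$
Integrating against $t^{\alpha/u-1}/\Gamma(\alpha/u)$ and using the reflection formula, we obtain
$$E\Sigma^{-\alpha/u}=\frac{S(\alpha/u)}{c_0Ew^{\alpha/u}}.$$
Hence $E\chi_k^{-\alpha/p}=S(\alpha/p)/(c_0E\rho_k^{\alpha/p})$, and
$$E(\rho_{k+1}-1)^{\alpha/p}=\frac{\gamma S(\alpha/q)}{c_0E\chi_k^{-\alpha/p}}=\kappa E\rho_k^{\alpha/p}.$$
Subadditivity of $t^{\alpha/p}$ gives the first claim. The same two steps in the opposite order give the second. ∎

**2.5 The Obstruction to Recovery.** Two normalized columns dominated by entries in the same row nearly cancel. Mendelson (2018) used one such pair. We use a positive density of pairs and bound the cost of representing what is left over.

Consider a sequence of values of $n$, with scales $b$ such that $n\psi(b)\to\eta\in(0,1/4]$. Put $Y=W/b$ and $\zeta=\xi/b$. Call a column of $Y$ *light* if all its entries lie in $[-1,1]$.

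Set aside $\lfloor\beta n\rfloor$ columns in the support of $s$. Let $B$ index all other columns, and let $L\subset B$ index the light ones. We require $\gamma':=\lim n/|B|<1-\eta$. Then $|L|\ge(1+c)n$ w.h.p.

Call $v\in R^n$ *$(C_1,\epsilon)$-cheap* if
$$v=A_Bx+Y_Lx'\quad\text{with}\quad\|x\|_p\le C_1,\ \|x'\|_2\le\epsilon.$$
Let $\pi$ be the conditional probability, given $Y_B$, that an independent light column is cheap.

**Lemma 4.** *Fix $\Lambda\ge2$ and $\omega,\pi_0>0$, and suppose that $nP(|\zeta|>\Lambda)\ge\omega$. Then $s$ is recovered with probability at most*
$$P(\pi<\pi_0)+\frac{C(\beta,\gamma,\pi_0)}\Lambda\big(C_1\omega^{-2/q}+\epsilon\omega^{-1}\big)+o(1).$$

**Lemma 5.** *Let $\alpha\ge1$ and $\delta>0$. Suppose that $nP(|\zeta|>t)\to\nu(t,\infty)$ at continuity points and that $\lim_{t\to0}\limsup_nnE\min(\zeta^2,t^2)=0$. Suppose that for every $D$ there is a $k$ with $P(\chi_k\ge C_0)\le\delta$ in $\mathcal T(\nu,\gamma')$. Put $C_1=2C_0+3$. Then for every $\epsilon>0$, we have $P(\pi<1/2)\le8\delta+o(1)$.*

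The proofs are in appendix D.

## 3 Consequences for Blind Source Separation

**3.1 Overestimated Mixing Matrices.** When the number of sources is unknown, Li et al. (2004) propose keeping more columns than necessary. Suppose that the true columns are found exactly and that the spurious ones are independent columns of the same distribution. Overestimation by a factor $\tau$ then replaces $\gamma$ by $\gamma/\tau$.

If $\alpha>3/2$, some proportional sparsity remains recoverable for every fixed $\tau$. For a power tail with $1<\alpha<3/2$, this is so when $\tau<\gamma/\gamma_c(\alpha)$, and it is false when $\tau>\gamma/\gamma_c(\alpha)$.

**3.2 A Better Normalization.** For $\alpha>1$, the failure is caused entirely by the Euclidean scaling.

**Corollary 1.** *Let $\alpha>1$ and $P(\xi=0)<1/2$. If each column is instead divided by the median of the moduli of its entries, every $\gamma\in(0,1)$ is recoverable.*

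**Proof.** By Hoeffding's inequality, w.h.p. all column medians of $W$ lie in a fixed compact subinterval of $(0,\infty)$. By lemma 1, the null vectors of the rescaled matrix therefore satisfy $\|h\|_{L^p}\le C\|h\|_{L^1}$ for some $p>1$. Any $\theta m$ coordinates carry at most a fraction $C\theta^{1/q}$ of $\|h\|_1$. For small $\theta$, this is below $1/2$, which is the null space criterion for recovery. ∎

This normalization uses only the directions of the columns, so it is available in BSS.

## 4 Examples

**4.1 Example 1.** For symmetric $\alpha$-stable entries, or Student entries with $\alpha$ degrees of freedom, the critical ratios are as follows:

| $\alpha$ | $\le1$ | $5/4$ | $4/3$ | $\ge3/2$ |
|---|---|---|---|---|
| Critical $n/m$ | $1$ | $\sqrt2/3$ | $3/10$ | $0$ |

In particular, the conjecture fails for Cauchy entries at every ratio $\gamma<1$.

**4.2 Example 2.** No moment of order below 2 is sufficient. Let $t_k=2^{2^k}$, and let $P(|\xi|=t_k)$ be proportional to $k!/t_k^2$ for $k\ge1$. All moments of order below 2 are finite. However, $\psi(t_k/\sqrt k)\le4\psi(t_k)$. Thus $\alpha=0$, and every ratio is unrecoverable.

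## 5 Concluding Remarks

The conjecture of Li et al. (2004) remains true well beyond finite variance, down to the tail index 3/2. For power tails, its range of validity is bounded by an explicit curve, which is the same for one source vector as for all source vectors.

We have not treated irregular tails of index exactly 3/2, the ratio $\gamma=\gamma_c(\alpha)$ itself, or the best value of $\theta$. Skewed distributions also remain open. The obstruction in lemma 4 needs large entries of both signs, so the answer there may depend on the signs of the sources.

## Appendix A: Proof of Lemma 1

The appendixes use the following standard facts (see Ledoux & Talagrand, 1991; Boucheron, Lugosi, & Massart, 2013).

**F1** (Rosenthal). For independent symmetric vectors $U_i$ in a Hilbert space and $q\ge2$,
$$E\Big\|\sum U_i\Big\|^q\le C_q\Big[\sum E\|U_i\|^q+\Big(\sum E\|U_i\|^2\Big)^{q/2}\Big].$$
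For independent nonnegative scalars, the same holds with last term $(\sum EU_i)^q$.

**F2** (symmetrization and contraction). For i.i.d. symmetric vectors $X^i$ and a bounded set $\mathcal G$,
$$E\sup_{g\in\mathcal G}\sum_{i\le k}|X^i\cdot g|\le k\sup_{g\in\mathcal G}E|X^1\cdot g|+2E\sup_{g\in\mathcal G}\sum_{i\le k}X^i\cdot g.$$

**F3** (Vapnik–Chervonenkis). Take $k\ge Cd/\epsilon^2$ i.i.d. points in $R^d$. With probability at least $1-e^{-c\epsilon^2k}$, every set $\{x:|x\cdot u|\ge t\}$ has empirical measure within $\epsilon$ of its probability.

**F4.** If $F=\sup_f\sum_{i\le k}f(X^i)$, with independent $X^i$ and $0\le f\le1$, then $\operatorname{Var}F\le EF$ and $P(F\ge EF+t)\le e^{-2t^2/k}$.

In appendixes A to C, choose $b$ with $n\psi(b)=1$. Put $\zeta=\xi/b$ and $Y=W/b$, with rows $Y^i$ and columns $Y_j$. Fix $1<a_0<a<\alpha$. Equation 2.1 gives
$$\begin{gathered}nP(|\zeta|>t)\le Ct^{-a},\qquad nE\min(\zeta^2,t^2)\le t^2\qquad(t\ge1),\\ n\psi(tb)\ge ct^{-a}\qquad(1/b\le t\le1).\end{gathered} \tag{A.1}$$

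Define the norm $|h|_*=\big[E(\sum_jY_{1j}^2h_j^2)^{a_0/2}\big]^{1/a_0}$. We claim that
$$P\big(|Y^1\cdot h|\ge c_1|h|_*\big)\ge c_1,\qquad h_{(r)}\le C(m/r)^{1/a}|h|_*. \tag{A.2}$$

By continuity of $\psi$, we can scale $h\ne0$ so that $\|h\|_\infty\le b$ and $\sum_j\psi(b/|h_j|)=\psi(1)$. The variables $U_j=Y_{1j}h_j$ then satisfy
$$\sum E\min(U_j^2,1)=\psi(1),\qquad\sum P(|U_j|>t)\le Ct^{-a}\quad(t\ge1).$$
Splitting at $|U_j|=1$ gives $|h|_*\le C$.

The Paley–Zygmund inequality, applied to $\sum\min(U_j^2,1)$ and then to the signs, gives $|h|_*\ge c$ and $P(|\sum U_j|\ge c)\ge c$. Finally, $r\psi(b/h_{(r)})\le1$, so $h_{(r)}\le C(m/r)^{1/a}$ by equation A.1. This proves the claim. The same splitting shows that $|(1,\dots,1)|_*\le C$.

We now use the small-ball argument of Lecué and Mendelson (2017). Let $k=\lfloor\delta m\rfloor$, with $\delta$ small. By F3 and a union bound over supports, w.h.p. every $k$-sparse $g$ satisfies $|Y^i\cdot g|\ge c_1|g|_*$ for at least $c_1n/2$ rows.

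For large $M$, w.h.p. at most $c_1n/4$ rows contain an entry of modulus above $M$. Let $Y^{\le M}$ be $Y$ with such entries set to zero. Bernstein's inequality and a union bound over $2^{n+m}$ sign patterns show that w.h.p. $\|Y^{\le M}y\|_1\le Cn\|y\|_\infty$ for all $y$.

Write $h\in\ker Y$ as $g+y$, where $g$ contains its $k$ largest coordinates. Then $\|y\|_\infty\le C\|h\|_{L^1}$. Since $Yg=-Yy$, the preceding bounds give $|g|_*\le C\|y\|_\infty$. Also $|y|_*\le C\|y\|_\infty$. Hence w.h.p.
$$|h|_*\le C\|h\|_{L^1}\qquad(h\in\ker Y). \tag{A.3}$$
Taking $a>p$ in equation A.2 proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Since $2\le q<2\alpha$, we may use appendix A with $q<2a$. Put $N_j=\|Y_j\|_2$. W.h.p. no column vanishes, and the null vectors of $A$ are the vectors $(N_jh_j)$ with $h\in\ker Y$.

For fixed small $t$, the sum $\sum_i\min(Y_{ij}^2/t^2,1)$ has mean at least $ct^{-a}$ and variance at most its mean. Thus w.h.p. at most $Ct^am$ columns have $N_j<t$. Hölder's inequality then shows that for each $K$, w.h.p.,
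$$\sum_jN_j|h_j|\ge c(K)\,m\|h\|_{L^1}\quad\text{whenever }\|h\|_{L^p}\le K\|h\|_{L^1}. \tag{B.1}$$

Let $\mathcal G=\{h:\|h\|_{L^p}\le1,\ |h|_*\le1\}$. By the hypothesis and equations A.3 and B.1, it suffices to find, for each $\epsilon>0$, a $\theta>0$ such that w.h.p.
$$\sum_{j\in J}N_j|h_j|\le\epsilon m\qquad(h\in\mathcal G\cap\ker Y,\ |J|\le\theta m).$$

For $M\ge1$, the left side is at most
$$\sum_{j\in J}\|Y_j^{\le M}\|_2|h_j|+\sum_{i,j}|Y_{ij}h_j|1\{|Y_{ij}|>M\}. \tag{B.2}$$
The variables $\|Y_j^{\le M}\|_2$ are independent and have bounded moments of every order. By Hölder's inequality, the first sum is w.h.p. at most $C(M)\theta^{1/(2q)}m$. It remains to make the second sum small by choosing $M$.

Define a matrix $R$ as follows. If row $i$ has no entry of modulus above $M$, let $R^i=0$. Otherwise, let $R^i$ be $Y^i$ with its first entry of largest modulus set to zero. The rows $R^i$ are i.i.d., and their signs are independent and uniform given their moduli.

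When $Y^i\cdot h=0$, the deleted term has modulus $|R^i\cdot h|$. The second sum in equation B.2 is therefore at most
$$F=\sup_{h\in\mathcal G}\sum_if_h(R^i),\qquad f_h(R^i)=|R^i\cdot h|+\sum_j|R_{ij}h_j|1\{|R_{ij}|>M\}.$$

An entry survives in $R$ only if another entry of its row is at least as large and exceeds $M$. Hence
$$P(|R_{ij}|>t)\le C\max(t,M)^{-a}P(|\zeta|>t).$$
Because $q<2a$, both $nER_{ij}^2$ and $nE|R_{ij}|^q$ tend to zero as $M\to\infty$, uniformly in $n$. By F1, so do the $q$th moments of $\sum_iR_{ij}$ and $\sum_i|R_{ij}|1\{|R_{ij}|>M\}$. In addition,
$$E|R^1\cdot h|\le(CM^{-a})^{1-1/a_0}|h|_*.$$
By F2 and Hölder's inequality, $EF\le\epsilon m/4$ for large $M$.

To obtain a bound w.h.p., choose $u\in(q,2a)$. W.h.p. all $|R_{ij}|\le m^{1/u}$. Bernstein's inequality for the sums $\sum_j|Y_{ij}|^q1\{|Y_{ij}|\le m^{1/u}\}$ then gives $\max_i\|R^i\|_q\le m^{1/u}\log m$ w.h.p.

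Replace any row that violates this bound by zero. This cannot increase $F$, and w.h.p. it changes nothing. Now $f_h\le2m^{1/p+1/u}\log m=o(m)$, so F4 gives $\operatorname{Var}F=o(m^2)$. Thus $F\le\epsilon m/2$ w.h.p. ∎

## Appendix C: Proof of the First Statement of Theorem 3

Divide the rows into a main block and three reserves of $\lfloor\beta n\rfloor$ rows each. Take $\beta$ so small that the limiting ratio of the main block still exceeds $g_\alpha(p)$.

In the reserves, we use only rows whose entries all lie in $[-2,2]$. W.h.p. each reserve has at least $cn$ such rows. Given their positions, their entries are independent copies of a symmetric variable $X$. The theorems of Karamata and Potter give
$$E|X|^p\le C/m,\qquad P(|X|>t)\ge c/(nt)\quad(1/b\le t\le1). \tag{C.1}$$

For an $m\times m$ matrix $Z$ with rows $Z^i$ and columns $Z_j$, put
$$\mu(Z)=\frac1m\sum_{i,j}|Z_{ij}|^q,\qquad V(Z)=\frac1m\Big(\sum_i\|Z^i\|_2^q+\sum_j\|Z_j\|_2^q\Big).$$
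Call $Z$ *reproducing* if $h^TZ=h^T$ for every $h$ annihilated by the main block and the first reserve. Products of reproducing matrices are reproducing.

**Step 1: A starting matrix.** *For each $\delta>0$, the main block determines a reproducing $Z_0$ with $E\mu(Z_0)\le C_q\delta$ and $EV(Z_0)\le C(\delta)$ for large $n$.*

In this step, $Y$ denotes the main block, and we may assume that $\delta<1$. For fixed $t>0$, its entries of modulus above $t$ form a weighted bipartite Erdős–Rényi graph of bounded mean degree. Balls of fixed radius around a column converge in law to those of the tree of section 2.4, with edges of weight at most $t$ removed. On a tree, the signs of the edges can be absorbed into the vertices.

On the full tree, assign finitely many nonzero coefficients $\lambda_i$ to rows. Consider the $q$th power of the $l^q$ norm of the residual $e_o-Y^T\lambda$, where $o$ is the root. Its infimum is at most $\chi'_k$. To see this by induction, cancel the root with finitely many of its children, as in equation 2.5. Below each of these rows, treat finitely many columns recursively. The untreated columns contribute a tail of the convergent sum $\sum y_j^q$.

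By lemma 3, $\chi'_k\to0$ in probability. Hence there are $k$ and $D_1$ such that, for every small $t$, the following holds for a suitable $D_2$ and large $n$. With probability at least $1-\delta$, a given column $j$ has these properties:

- Its ball of radius $2k$ has all degrees at most $D_2$.
- Some $\lambda^j$ supported in this ball satisfies $\|\lambda^j\|_1<D_1$ and $\|e_j-(Y^{>t})^T\lambda^j\|_q^q<\delta$.

Here $Y^{>t}=Y-Y^{\le t}$. Choose $\lambda^j$ as a function of $Y^{>t}$, and put $\lambda^j=0$ if the properties fail. Let $H$ have columns $\lambda^j$, and put $Z_0=I-Y^TH$.

Conditioning on $Y^{>t}$ gives $E\|(Y^{\le t})^T\lambda^j\|_q^q\le CD_1^qt^{q-2}$. This is below $\delta$ for small $t$, which proves the bound on $\mu$.

Both $H$ and $I-(Y^{>t})^TH$ have bounded entries and boundedly many nonzero entries in every row and column. The Euclidean norms of the rows and columns of $Y^{\le t}$ have bounded conditional $q$th moments. This proves the bound on $V$.

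**Step 2: A randomizing matrix.** Take a block $(X_{ij})$ of $n'\ge cn/\log n$ unused rows of the first reserve. Let $i(j)$ locate the entry of largest modulus in column $j$, with ties broken at random. Let $T$ have columns
$$T_j=e_j-X^{i(j)}/X_{i(j)j}.$$
Set $T_j=0$ if $|X_{i(j)j}|\le1/b$. This happens for some $j$ with probability at most $me^{-cn'}$. Otherwise, $T$ is reproducing.

Let $x_j$ and $y_j$ be fixed vectors in Euclidean spaces, and write $\|x\|_u^u=\sum_j\|x_j\|^u$. We claim that
$$E\Big\|\sum_{j',j}T_{j'j}\,x_{j'}\otimes y_j\Big\|^q\le C\Big(\frac n{n'}\Big)^{2q}\Big(\frac{\|x\|_q^q\|y\|_q^q}m+\frac{\|x\|_2^q\|y\|_2^q}{m^{q/2}}\Big). \tag{C.2}$$

The diagonal of $T$ vanishes. The sum is therefore four times the average, over all subsets $J$, of its part with $j\in J$ and $j'\notin J$. That part equals
$$-\sum_i\sum_{j'\notin J}X_{ij'}\,x_{j'}\otimes\lambda_i,\qquad\lambda_i=\sum_{j\in J:\ i(j)=i,\ |X_{ij}|>1/b}\frac{y_j}{X_{ij}}.$$
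Here $\lambda$ depends only on the columns in $J$. Given these columns, F1 bounds the $q$th moment by
$$C\big(m^{-1}\|x\|_q^q\|\lambda\|_q^q+m^{-q/2}\|x\|_2^q\|\lambda\|_2^q\big).$$

By equation C.1, $P(|X_{i(j)j}|\le t)\le e^{-cn'/(nt)}$ for $1/b\le t\le1$. The retained reciprocals thus have $q$th moment at most $C(n/n')^q$. They are symmetric, and $i(j)$ is uniform and independent of them. By F1,
$$E\|\lambda\|_2^q\le C(n/n')^q\|y\|_2^q,\qquad E\|\lambda\|_q^q\le C(n/n')^q\big(\|y\|_q^q+(n')^{1-q/2}\|y\|_2^q\big).$$
Since $\|y\|_2^q\le m^{q/2-1}\|y\|_q^q$, equation C.2 follows.

**Step 3: Repeated squaring.** Apply equation C.2 to each entry, each row, and each column of $ZTZ$, where $Z$ is fixed. With $C'=C(n/n')^{2q}$, summation gives
$$E\mu(ZTZ)\le C'\big(\mu(Z)^2+m^{1-q/2}V(Z)^2\big),\qquad EV(ZTZ)\le C'V(Z)^2.$$

Divide the first reserve into blocks with about $cn2^{-k}$ rows, for $2^k\le C\log m$. Let $T^{(k)}$ come from block $k$, and put $Z_{k+1}=Z_kT^{(k)}Z_k$. In this step, the subscript on $Z$ counts stages.

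Fix $\epsilon>0$. By Markov's inequality, there is a $Q\ge1$, not depending on $Z_0$, such that with probability at least $1-\epsilon-o(1)$, for all these $k$,
$$\mu(Z_{k+1})\le Q^{k+1}\big(\mu(Z_k)^2+m^{1-q/2}V(Z_k)^2\big),\qquad V(Z_{k+1})\le Q^{k+1}V(Z_k)^2.$$
The numbers $\mu_k=Q^{k+2}\mu(Z_k)$ and $V_k=Q^{k+2}V(Z_k)$ then satisfy
$$\mu_{k+1}\le\mu_k^2+m^{1-q/2}V_k^2,\qquad V_{k+1}\le V_k^2.$$

By step 1, outside a further event of probability $\epsilon$, we can start with $\mu_0\le1/4$ and $V_0\le G$ for a constant $G\ge1$. Induction gives
$$V_k\le G^{2^k},\qquad\mu_k\le2^{-2^k-1},\qquad\text{as long as }(2G)^{2^k}\le m^{q/2-1}/4.$$

For $\delta\in[1/m,1]$, take the largest $k$ with $(2G)^{2^k}\le\delta^{1-q/2}/4$, and let $Z=Z_k$. If there is no such $k$, let $Z=I$. This gives a reproducing matrix with
$$\mu(Z)+\delta^{q/2-1}V(Z)\le C\delta^c, \tag{C.3}$$
where $c$ and $C$ depend on $\epsilon$.

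Let $\mathcal G$ be the $L^p$ unit ball of the null space of the main block and the first reserve. Let $y=X^1+\dots+X^k$ be a sum of $k\le m$ fresh rows, and use equation C.3 with $\delta=k/m$. By F1, the expectation over these rows satisfies
$$E\|Zy\|_q^q\le Cm\delta\big(\mu(Z)+\delta^{q/2-1}V(Z)\big)\le Cm\delta^{1+c}.$$
For $g\in\mathcal G$, we have $y\cdot g=Zy\cdot g\le m^{1/p}\|Zy\|_q$. Also $E|X^1\cdot g|^p\le\sum_j|g_j|^pE|X|^p\le C$. By F2,
$$E\sup_{g\in\mathcal G}\frac1k\sum_{i\le k}|X^i\cdot g|\le C_0(m/k)^\sigma\qquad(1\le k\le m) \tag{C.4}$$
for some $0<\sigma<1/p$.

**Step 4: From averages to all null vectors.** *Let $\mathcal G$ be any bounded set satisfying equation C.4, and let $\mathcal F$ be finite. There are $\delta_0,C>0$ such that w.h.p. every $h\in\mathcal G+\mathcal F$ annihilated by a fresh reserve satisfies*
$$h_{(r)}\le C(m/r)^\sigma\log(m/r)\qquad\big(\max(1,\log|\mathcal F|)\le r\le\delta_0m\big). \tag{C.5}$$

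Fix $f\in\mathcal F$ and a set $J$ of $r$ columns. Put $k=\lceil C_2r\log(m/r)\rceil$ and $t=c_2/\log(m/r)$. Choose $C_2$ large, and then $c_2$ and $\delta_0$ small.

By equation C.1, with probability at least $1-e^{-ck}$, at least $k$ rows have an entry of modulus above $t$ in $J$. Take the first $k$. They are i.i.d., and their entries outside $J$ are unconditioned.

For $u\in R^J$, changing the sign of one such entry shows that
$$|X^i_J\cdot u+X^i_{J^c}\cdot f_{J^c}|\ge t\min_j|u_j|$$
with probability at least $1/2$. By F3 in dimension $r+1$, with probability at least $1-e^{-ck}$, this holds in at least $k/3$ rows for every $u$.

Put $U=12C_0(m/r)^\sigma$. By Jensen's inequality and equation C.4,
$$E\sup_{g\in\mathcal G}\sum_{i\le k}\min\big(|X^i_{J^c}\cdot g_{J^c}|/U,1\big)\le k/12.$$
By F4, this supremum is below $k/3$ with probability at least $1-e^{-ck}$.

If $h=g+f$ is annihilated by the reserve, some row now gives
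$$t\min_{j\in J}|h_j|\le|X^i_{J^c}\cdot g_{J^c}|<U.$$
For large $C_2$, the union bound over $J$ and $f$ leaves a failure probability at most $(r/m)^r$. The sum over $r$ tends to zero, proving equation C.5.

**Step 5: Probability tending to one.** Let $Y'$ contain all rows except the third reserve. Apply step 4 to the second reserve with $\mathcal F=\{0\}$. For each $\epsilon$, we obtain $p_1\in(p,2)$ and $C_3$ such that, with probability at least $1-2\epsilon-o(1)$,
$$\|h\|_{L^{p_1}}\le C_3\|h\|_{L^p}\qquad(h\in\ker Y'). \tag{C.6}$$
Since $\epsilon$ is arbitrary, Hölder's inequality shows that w.h.p. the largest $n^{2/3}$ coordinates of every $h\in\ker Y'$ carry at most one quarter of $\|h\|_p^p$.

Now fix $p_1$ and $C_3$ for $\epsilon=1/8$. Apply the bounded differences inequality to the number of rows that must be changed to make equation C.6 hold. W.h.p. $Y'$ differs in at most $n^{0.6}$ rows from a matrix for which it holds. Thus equation C.6 holds on a subspace $E_0\subset\ker Y'$ of codimension at most $n^{0.6}$.

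Take a $1/m$-net of the unit ball of $\ker Y'/E_0$, in the quotient $L^p$ norm, and lift it to a set $\mathcal F$ in the unit ball of $\ker Y'$. We can arrange that $\log|\mathcal F|\le n^{0.6}\log(3m)\le n^{2/3}$. Every $h$ in this ball is $f+g_0+e$, with
$$f\in\mathcal F,\qquad g_0\in E_0,\qquad\|g_0\|_{L^p}\le3,\qquad\|e\|_\infty\le1.$$
Hence $h\in\mathcal F+\mathcal G$, where $\mathcal G$ is now the $L^{p_1}$ ball of radius $3C_3+1$. This ball satisfies equation C.4 with $\sigma=1/p_1$, by the same calculation with $Z=I$ and exponent $p_1$.

Apply step 4 to the third reserve. For a fixed small $\delta_1$, w.h.p. the largest $\delta_1m$ coordinates of any $h\in\ker Y$ with $\|h\|_{L^p}=1$ carry at most half of $\|h\|_p^p$. The other coordinates are at most $\delta_1^{-1/p}$ in modulus. Therefore $\|h\|_{L^1}\ge\delta_1^{1/q}/2$. ∎

## Appendix D: Proofs of Lemmas 4 and 5

We use the scaling of section 2.5 and put $N_j=\|Y_j\|_2$. By Chebyshev's inequality, w.h.p. $\sum_{j\in L}N_j^2\le m$.

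**Proof of lemma 4.** By symmetry, assume that $s\ge0$. If $s$ is recovered, linear programming duality gives a $\lambda$ with $|\lambda\cdot Y_j|\le N_j$ for all $j$ and $\lambda\cdot Y_j=N_j$ on the support. Consequently,
$$\lambda\cdot(A_Bx+Y_Lx')\le m^{1/q}\|x\|_p+m^{1/2}\|x'\|_2. \tag{D.1}$$

Condition on $Y_B$, with $\pi\ge\pi_0$. Call a set-aside column a *spike at row $i$* if $|Y_{ij}|>\Lambda$ and its other entries lie in $[-1,1]$. Replace its large entry by an independent copy of $\zeta$ conditioned on $|\zeta|\le1$. This writes $Y_j=U_je_i+v_j$, where $v_j$ is a light column independent of $i$ and $Y_{ij}$. Moreover, $\Lambda/2\le|U_j|\le2N_j$, and $U_j$ has the sign of $Y_{ij}$.

Each set-aside column is a spike with cheap $v_j$ with probability at least $\omega\pi_0/2$. Its row and sign are uniform. In each row with at least two such spikes, take the first two, and keep the pair if their signs differ. W.h.p. we obtain at least $r=\lfloor c(\beta\omega\pi_0)^2n\rfloor$ pairs. Use the first $r$.

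For a pair $e=(j,j')$, put
$$w_e=\frac{Y_j}{|U_j|}+\frac{Y_{j'}}{|U_{j'}|}=\frac{v_j}{|U_j|}+\frac{v_{j'}}{|U_{j'}|}.$$
Recovery forces $\lambda\cdot w_e\ge1$. On the other hand, $w_e=A_Bx_e+Y_Lx'_e$, with $\|x_e\|_p\le4C_1/\Lambda$ and $\|x'_e\|_2\le4\epsilon/\Lambda$.

Choose the cheap representations to be odd functions of the vectors represented. Negating both columns of a pair, together with their replacement entries, preserves the law and the selection. The $(x_e,x'_e)$ thus carry independent uniform signs. Averaging over these signs gives $E\|\sum x_e\|_p^p\le\sum\|x_e\|_p^p$, and likewise for $x'_e$ with exponent 2.

Recovery makes the right side of equation D.1, applied to $\sum w_e$, at least $r$. By Markov's inequality, this has probability at most
$$\frac4\Lambda\big(C_1(m/r)^{1/q}+\epsilon(m/r)^{1/2}\big).\qquad∎$$

**Proof of lemma 5.** We construct an approximate representation on the tree, transfer it to the matrix, and correct its residual. Besides the event $\chi_k\ge C_0$, we discard finitely many events whose probabilities can be made arbitrarily small. Choose their total to be below $\delta$.

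*The tree.* Give the root the coefficient 1. A coefficient $x_j$ at a column creates a *demand* $d_i=-y_ix_j$ at each child row. A demand may be left unmet, at cost $D|d_i|^p$. Alternatively, it may be met, at cost $|d_i|^p$, by giving its child columns coefficients of one sign with $\sum y_jx_j=d_i$. By equation 2.5, $\chi_k$ is the minimal total cost when the first $k$ generations of rows are met.

Choose cutoffs $t_1,\dots,t_{2k}$ that are not atoms of $\nu$. Let $\mathcal T'$ be the finite subtree of depth at most $2k$ reached through edges whose weights at depth $d$ exceed $t_d$. Use only its columns, and meet the demands at exactly its rows.

The cutoffs can be chosen so that the cost is below $\chi_k+1$ with probability arbitrarily close to one. This follows by induction, choosing them from the root downward. At a column, the omitted rows cost a tail of the convergent sum $D\sum y_i^p$. At a row, the partial sums in equation 2.5 converge.

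On the event $\chi_k<C_0$, the resulting coefficients satisfy
$$\sum_{\text{edges }ij}|y_{ij}x_j|^p\le2\sum_i|d_i|^p<2C_0+2.$$
The residual vanishes on the rows of $\mathcal T'$, and its 2-norm is below $\epsilon_1:=((C_0+1)/D)^{1/p}$. We may also require $\|x\|_1<D_1$ for a large constant $D_1$.

*The matrix.* Let $v$ be an independent unconditioned column. Explore $[v,Y_B]$ from $v$ with the same cutoffs. Reveal each column reached in full. In each row reached, inspect only which entries exceed the next cutoff. Let $I$ and $J$ be the sets of rows and columns reached.

Take a small $t<\min t_d$ that is not an atom of $\nu$. The graph of entries above $t$ converges locally to the truncated tree. The properties of $x$ above are stable under small changes of the weights, because $x$ can be rescaled from the root downward. Hence we can choose $x$ on $J$, as a function of the entries above $t$, so that these properties hold for those entries.

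Given those entries, the expectation of $\sum_j|x_j|\|Y_j^{\le t}\|_2$, with the root included, is at most $D_1(2nE\min(\zeta^2,t^2))^{1/2}$. This is arbitrarily small for small $t$. Each individual small entry has conditional variance $O(1/n)$. Thus $z=v+\sum_{j\in B}x_jY_j$ satisfies
$$\|(N_jx_j)_{j\in B}\|_p\le C_1,\qquad\|z\|_2\le2\epsilon_1,\qquad\|z_I\|_2\to0\ \text{in probability}. \tag{D.2}$$

*The residual.* Condition on the exploration, which determines $z$, and on the set $L'=L\setminus J$. W.h.p. $|L'|\ge(1+c)n$. The entries of $Y_{L'}$ are independent. In each row, they are copies of $\zeta$ conditioned on $|\zeta|\le t'$. Here $t'=1$ outside $I$, and $t'=\min(1,t_d)$ for some $d$ in $I$.

Let $w$ be one row, and let $\Delta$ be its distance from the span of the others. Then $\Delta=\|\Pi w\|_2$ for an independent orthogonal projection $\Pi$ of rank at least $cn$.

Following Rudelson and Vershynin (2015), we use the Brascamp–Lieb inequality in the form of Ball (1989). If unit vectors $u_j$ and weights $c_j>0$ satisfy $\sum c_ju_ju_j^T=\Pi$, then for a standard gaussian vector $g$ and functions $f_j\ge0$,
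$$E\prod f_j(u_j\cdot g)^{c_j}\le\prod\big(Ef_j(g_1)\big)^{c_j}.$$
Take $c_j=\Pi_{jj}\le1$ and $u_j=\Pi e_j/\sqrt{c_j}$, omitting zero weights. Let $\phi$ be the characteristic function of $w_1$. Since $|\phi|\le(1+\phi^2)/2$, symmetry gives
$$E|\phi(\sqrt{\tau c_j}\,g_1)|\le1-c\,c_jE\min(\tau w_1^2,1).$$
Also $|\phi|\le|\phi|^{c_j}$ and $\sum c_j^2\ge cn$. Therefore
$$Ee^{-\tau\Delta^2/2}=E\prod_j\phi\big(\sqrt\tau(\Pi g)_j\big)\le\exp\big(-cn[\psi(b/\sqrt\tau)-P(|\zeta|>t')]\big).$$

By equation 2.1 with $a=1/2$, this is at most $C(t')e^{-c\tau^{1/4}}$ for $1\le\tau\le b^2$. At $\tau=b^2$, it is at most $C(t')e^{-cn}$. Hence the event $\Omega$ that all row distances exceed $1/b$ holds w.h.p., and $E[\Delta^{-2};\Omega]\le C(t')$.

On $\Omega$, put $G=(Y_{L'}Y_{L'}^T)^{-1}$ and $x'=Y_{L'}^TGz$, so that $Y_{L'}x'=z$. The diagonal entries of $G$ are the numbers $\Delta^{-2}$. Its other entries have mean zero on $\Omega$, since the signs of the rows can be changed independently. Thus
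$$E[\|x'\|_2^2;\Omega]=E[z^TGz;\Omega]\le C(1)\|z\|_2^2+C(t_1,\dots,t_{2k})\|z_I\|_2^2.$$

The constant $C(1)$ does not depend on $D$. By equation D.2, choosing $D$ large at the outset makes $\|x'\|_2\le\epsilon$ outside an event of arbitrarily small probability.

So $v$ fails to be cheap with probability at most $2\delta+o(1)$. Conditioning $v$ to be light at most doubles this probability. Markov's inequality completes the proof. ∎

## Appendix E: Proofs of the Negative Statements

**Theorem 2, statement 2.** By equation 2.2, there is a $p\in(\alpha,p_\alpha)$ with $\gamma<g_\alpha(p)$. Then $q>2\alpha$. Take $\beta\le\theta$ and $\eta$ so small that $\gamma'<\min(g_\alpha(p),1-\eta)$.

Along all $n$, the limit measure is $\nu(t,\infty)=c_0t^{-\alpha}$, and the condition on small entries in lemma 5 holds by regular variation. In lemma 3, $\kappa=\gamma'/g_\alpha(p)<1$. For every $D$ and all large $k$, it follows that $E\rho_k^{\alpha/p}\le1+1/(1-\kappa)$. By equation 2.6, for each $\delta$ there is a $C_0$ as required by lemma 5.

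Lemma 4, with $\omega=c\Lambda^{-\alpha}$, bounds the upper limit of the recovery probability by
$$8\delta+C\big(C_1\Lambda^{2\alpha/q-1}+\epsilon\Lambda^{\alpha-1}\big). \tag{E.1}$$
Let $\epsilon\to0$, then $\Lambda\to\infty$, and then $\delta\to0$. ∎

**Theorem 3, statement 2.** Choose $p_1\in(\alpha,p)$ with $\gamma<g_\alpha(p_1)$, and use lemma 5 as above with exponent $p_1$. For small $\epsilon$, with probability at least $1-8\delta-o(1)$, there are $\lfloor\epsilon m\rfloor$ set-aside columns that are light, $(C_1,\epsilon)$-cheap, and of norm at most 2.

Combining their representations with random signs gives an $h\in\ker Y$ with $|h_j|=1$ on these columns and
$$\sum_jN_j|h_j|\le(C_1+3)\,m\epsilon^{1/p_1}.$$
If $K_p\le K$, equation B.1 bounds this sum below by $c(K)m\epsilon^{1/p}$; the two scalings of $Y$ differ by a bounded factor. For small $\epsilon$, this is impossible. Since $\delta$ and $K$ are arbitrary, the statement follows. ∎

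**Choice of scales for theorem 1.** Let $\alpha<a<3/2$. We claim that there are arbitrarily large $\Lambda$, each with a sequence $b\to\infty$, such that eventually
$$\psi(tb)\le t^{-a}\psi(b)\ \text{ for each fixed }t\in(0,1],\qquad P(|\xi|>\Lambda b)\ge c\Lambda^{-a}\psi(b), \tag{E.2}$$
where $c$ is absolute.

Put $f(x)=\log\psi(e^x)+ax$. This function is continuous, and $f(x+y)-f(x)\le ay$ for $y\ge0$. Fix $a_1\in(\alpha,a)$. Since equation 2.1 fails for $a_1$, there are intervals $[x_0,x_0+y]\subset[0,\infty)$ on which $f$ rises by an arbitrarily large amount $H\ge(a-a_1)y$.

Given $\Lambda_0\ge4$, put $d=5a\log\Lambda_0$. Consider the first passage times after $x_0$ of the levels $f(x_0)+H/2+id$, for $0\le i\le H/(2d)$. For large $H$, two consecutive times $x<x'$ satisfy
$$d/a\le x'-x\le4d/(a-a_1).$$
Put $b=e^x$ and $u=e^{x'-x}$. Since $f\le f(x)$ on $[x_0,x]$ and $x-x_0\ge H/(2a)$, the first part of equation E.2 holds as $H\to\infty$. Moreover,
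$$u^{2-a}\psi(b)\le u^2\psi(ub)=\Lambda_0^2\psi(\Lambda_0b)+2\int_{\Lambda_0}^utP(|\xi|>tb)\,dt.$$
Because $u\ge\Lambda_0^5$, the first term on the right is at most half of the leftmost term. Some $t\in[\Lambda_0,u]$ therefore has $P(|\xi|>tb)\ge t^{-a}\psi(b)/8$. These values of $t$ are bounded. Pass to a convergent subsequence, and let $\Lambda$ be half the limit. This proves the claim.

Below, we take $n=\lfloor\eta/\psi(b)\rfloor$ and $\omega=c\eta\Lambda^{-a}/2$.

**Theorem 1, statement 3.** Take $\alpha<a<1$. Choose $\beta\le\theta$, $\eta$, and $\tau>0$ so small that w.h.p. $L$ contains $n+2k$ columns, where $k=\lceil\tau n\rceil$.

Among these columns, choose $n+k$ that maximize the determinant of $\sum Y_jY_j^T$ on the span of all of them. This is the familiar maximum-volume selection. Add any remaining column $v$. The leverage scores of the resulting $n+k+1$ vectors sum to at most $n$, and deleting a vector of leverage $\ell$ multiplies the determinant by $1-\ell$. Thus $v$ has the smallest leverage, $\ell\le n/(n+k+1)$. It is a combination of the selected columns with squared coefficient norm $\ell/(1-\ell)\le1/\tau$.

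Now fix a set of $n+k$ columns. If a fresh light column has such a representation with conditional probability below $\pi_0$, then all the other $k$ columns have one with probability below $\pi_0^k$. There are at most $2^{n+2k}$ sets. For small $\pi_0=\pi_0(\tau)$, we conclude that $\pi\ge\pi_0$ w.h.p., with $C_1=0$ and $\epsilon=\tau^{-1/2}$.

Lemma 4 bounds the recovery probability along our sequence by $C\Lambda^{a-1}+o(1)$. Here $C$ does not depend on $\Lambda$, which is arbitrarily large. ∎

**Theorem 1, statement 2.** We may assume that $1\le\alpha<a<p<3/2$. Pass to a subsequence along which $nP(|\zeta|>t)\to\nu(t,\infty)$ at continuity points. Equation E.2 gives the condition on small entries in lemma 5.

We have $P(|\zeta|>t^4)\ge\psi(tb)-t^6\psi(t^4b)$. Combining this with equation E.2 and with equation 2.1 for the exponent $1/2$ gives
$$\int_{(0,1]}y^p\,d\nu\le\frac{\eta p}{p-a},\qquad\nu[t^4,\infty)\ge\eta(ct^{-1/2}-1)\quad(t\le1).$$
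Also $\nu(1,\infty)\le\eta$ and $\nu(t,\infty)\le C\eta t^{-1/2}$ for $t\ge1$. The constants depend only on $\xi$.

Take $\beta=\theta$ and suppose that $\gamma\le\eta/2$, so that $\gamma'\le\eta$. Below a row of $\mathcal T(\nu,\gamma')$, consider the columns whose own child edges are all at most 1. The edges to these columns have intensity at least $\nu/(2\eta)$. Their largest weight $y_*$ therefore satisfies $Ey_*^{-p}\le C_4$, where $C_4$ does not depend on $\eta$. Using only this column in equation 2.3, we obtain
$$E\rho_{k+1}\le1+C_4\frac{\eta p}{p-a}E\rho_k.$$

Fix $\eta\le1/4$ so that the coefficient of $E\rho_k$ is at most $1/2$. This choice does not depend on $\theta$ or $\Lambda$. For each $D$ and all large $k$, we then have $E\rho_k\le3$. By the bounds on $\nu$, the variables $\chi_k$ for these $k$ are tight, uniformly in $D$ and $\Lambda$.

For every $\delta$, lemma 5 thus applies with a $C_0$ that does not depend on $\Lambda$. Lemma 4 gives equation E.1 along our sequence, with $a$ in place of $\alpha$. Since $q>3>2a$, the lower limit of the recovery probability is zero. ∎
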